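# Origin of the super-radiant state and migration of trapped resonances in random models with one open channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the coupling of $N$ intrinsic states to one decay channel grows, one resonance acquires almost the whole width and the others become narrow again. We follow individual resonances through this transition. The intrinsic spectrum is rigid or Poissonian, with an even unimodal density that is sufficiently flat at its centre, and the unperturbed widths are independent with finite variance. We prove that the level which becomes super-radiant lies at a distance of order $N^{2/3}$ spacings from the band centre. Its rescaled position has a limit law common to all these models, that of the end point of a nodal line of a Gaussian harmonic function. The same law holds for real Wigner matrices with all moments finite and any fixed coupling vector. In the rigid and Poisson models with chi-square widths, we also prove that the mean fraction of central resonances displaced by more than $\ell$ spacings is asymptotic to $2\alpha/\ell$, for mesoscopic $\ell\ll N^{2/3}$. The constant $0<\alpha\le 1/(4\pi)$ is the same in all of them.

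## I. Introduction

A quantum system with one open channel is described by an effective Hamiltonian whose anti-Hermitian part has rank one [1,2]. Its eigenvalues $\mathcal E=E-i\Gamma/2$ are the resonances. They are governed by $\kappa=\pi\langle\Gamma\rangle/(2D)$, where $\langle\Gamma\rangle$ is the perturbative mean width and $D$ is the level spacing. For $\kappa\ll1$ the resonances are isolated, and near $\kappa=1$ they overlap and rearrange. For $\kappa\gg1$ one *super-radiant* state carries almost the entire width, while the others are *trapped*. In their study of deviations from the Porter–Thomas law, Shchedrin and Zelevinsky [3] emphasized the symmetry $\kappa\to1/\kappa$ between the two regimes of narrow resonances.

At fixed coupling much is known. For Gaussian ensembles there are exact joint distributions [1,4] and width distributions [5,6]. Trapped states of chaotic and regular systems were compared in [7]. For Wigner matrices, Dubach and Erdős [8] proved that the broad state has separated from the others once $\kappa>1+N^{-1/3+\epsilon}$. Fyodorov, Khoruzhenko and Poplavskyi [9] studied the largest widths in the critical window for the Gaussian unitary ensemble.

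These results do not say which resonance goes where. Which intrinsic level becomes super-radiant? This question was left open in [8]. How far from its original position does a trapped state settle? We answer both questions with limit theorems.

For broad resonances the secular equation has a Gaussian limit. Limits of this kind are known for related unitary models [10], and this step is not the difficulty. A trajectory starts on the real axis and passes through all scales of width between $D$ and $N^{2/3}D$. It could travel far along the axis while its width is still invisible in the limit. We exclude this by the maximum principle.

## II. Resonance trajectories

Let $\rho$ be a bounded, even probability density with compact support, non-increasing on $[0,\infty)$, and such that

$$
b=\frac1\pi\int_{\mathbb R}\frac{1-\rho(E)/\rho(0)}{E^2}\,dE<\infty .
$$

The semicircle and the uniform density are examples. Put $D=1/(N\rho(0))$ and

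$$
\mathcal H(\kappa)=H-i\kappa\,\frac D\pi\,AA^\dagger ,\qquad 0\le\kappa<\infty. \tag{1}
$$

Let $E_n$ be the eigenvalues of the $N\times N$ Hermitian matrix $H$, and let $w_n=|\langle n|A\rangle|^2$. We consider three models.

**(R) Rigid spectrum.** The $w_n>0$ are independent and identically distributed (i.i.d.), independent of the levels, with mean $1$ and variance $\sigma^2\in(0,\infty)$. With probability $1-o(1/N)$, the levels lie in a fixed interval $[-a,a]$ and

$$
\sup_E\Big|\#\{n:E_n\le E\}-N\int_{-\infty}^E\rho\,\Big|\le r_N=o(N^{1/3}). \tag{2}
$$

This includes the equidistant spectrum. It also includes the Gaussian orthogonal ensemble (GOE) with Gaussian amplitudes [1,3]. There (2) holds with $r_N=N^\epsilon$, for every $\epsilon>0$, outside an event of superpolynomially small probability [11].

**(P) Poisson spectrum.** The levels are i.i.d. with density $\rho$, supported in $[-a,a]$. The $w_n>0$ are i.i.d. with mean $1$, independent of the levels. Here we put $\sigma^2=\mathbb E w_n^2<\infty$.

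**(W) Wigner matrix with a fixed doorway.** The matrix $H$ is real symmetric, with independent centred entries for $i\le j$. The off-diagonal entries of $\sqrt N H$ have a common law of variance $1$, and the diagonal ones a common law of positive variance. Both laws are independent of $N$ and have all moments finite. We take $A=\sqrt N v$, with any deterministic real unit vector $v$. Here $\rho$ is the semicircle on $[-2,2]$, $\sigma^2=2$ and $a=3$.

Label the eigenvalues of (1) continuously, with $\mathcal E_n(0)=E_n$. If eigenvalues collide, any continuous labelling may be used. As $\kappa\to\infty$, exactly one of them, $\mathcal E_*(\kappa)$, goes to infinity. Each of the others has a real limit $E_n'$. The critical number of levels turns out to be

$$
\ell_*=\Big(\frac{\sigma}{bD}\Big)^{2/3},
$$

which equals $2(N/\pi)^{2/3}$ for the GOE.

Write $\zeta=x+iy$ for a point of the upper half-plane $\mathbb C_+$. With $B$ a two-sided standard Brownian motion, define

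$$
g(\zeta)=\frac1\pi\int\frac{dB(t)}{t-\zeta}=\frac1\pi\int\frac{B(t)\,dt}{(t-\zeta)^2}. \tag{3}
$$

This is a circular Gaussian analytic function with $\mathbb E\,g(\zeta)\overline{g(\zeta')}=2i/[\pi(\zeta-\bar\zeta')]$. For real $x_0$ and $r>0$, the function $r^{1/2}g(x_0+r\zeta)$ has the same law as $g$.

**Theorem 1.** *(i) Almost surely there is a unique continuous curve $\zeta_*:\mathbb R\to\mathbb C_+$ such that*

$$
g(\zeta_*(s))-\zeta_*(s)=is,\qquad \lim_{s\to-\infty}\,[\zeta_*(s)+is]=0 .
$$

*It has a real limit $X=\zeta_*(+\infty)$. The law of $X$ is symmetric and has a density. There are constants $c_1,c_2>0$ such that, for large $x$,*

$$
e^{-c_1x^3}\le\mathbb P(X>x)\le e^{-c_2x^3}. \tag{4}
$$

*(ii) In each of the models (R), (P) and (W),*

$$
\frac{\mathcal E_*(0)}{\ell_*D}\longrightarrow X\quad\text{in law as }N\to\infty .
$$

*More generally, put $1/\kappa=1+\sigma s/\sqrt{\ell_*}$. Then $\overline{\mathcal E_*(\kappa)}/(\ell_*D)$ converges in law to $\zeta_*(s)$, uniformly on $[s_0,+\infty]$ for every real $s_0$.*

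In particular, the probability that the super-radiant state starts within $o(N^{2/3})$ spacings of the centre tends to zero.

**Theorem 2.** *Consider model (R) or (P), with $w_n$ distributed as $\chi^2_\nu/\nu$ for a fixed $\nu>0$. Let $\ell\to\infty$ with $\ell=o(N^{2/3})$. In model (R) assume also that $r_N=o(\ell^{1/4})$.*

*Then the point process of pairs $(p,q)=(E_n,E_n')/(\ell D)$ converges in law, on $\{p\ne q\}$, to the process of end points of the nodal lines of $\operatorname{Re}g$. The limit has intensity $\alpha\,dp\,dq/(p-q)^2$, where $\alpha$ is an absolute constant with $0<\alpha\le1/(4\pi)$. For every $\tau>0$ and either sign,*

$$
\mathbb E\,\#\{n:\ 0\le E_n\le\ell D,\ \ \pm(E_n'-E_n)>\tau\ell D\}\longrightarrow\frac\alpha\tau . \tag{5}
$$

For the GOE this covers $N^\epsilon\le\ell\ll N^{2/3}$, for any $\epsilon>0$. Below, $C$ and $c$ denote positive constants independent of $N$.

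## III. Effective non-Hermitian Hamiltonian and nodal lines

An eigenvalue of (1) either stays at a fixed real point, or its conjugate $z=\overline{\mathcal E}\in\mathbb C_+$ solves

$$
R(z)\equiv\frac D\pi\sum_n\frac{w_n}{E_n-z}=\frac i\kappa .
$$

The trajectories are therefore the nodal lines of $\operatorname{Re}R$, as in [8].

The smooth part of $R$ is

$$
m(z)=\frac1{\pi\rho(0)}\int\frac{\rho(E)\,dE}{E-z}
=i-\frac z\pi\int\frac{1-\rho(E)/\rho(0)}{E^2-z^2}\,dE .
$$

Since $|E^2-z^2|\ge E^2\operatorname{Im}z/|z|$, we have $|m(z)-i|\le b|z|^2/\operatorname{Im}z$. Dominated convergence gives $m(z)=i-bz+o(z)$ as $z\to0$ non-tangentially.

The density $\rho$ is a mixture of uniform densities on intervals $[-t,t]$. Each contributes to $\operatorname{Re}m$ a positive multiple of $\ln|(t-z)/(t+z)|$, which is negative for $\operatorname{Re}z>0$. Together with the expansion at zero, this gives

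$$
\mp\operatorname{Re}m\big((\pm1+i)y\big)\ge cy,\qquad 0<y\le a. \tag{6}
$$

On the scale of $\ell$ spacings, put

$$
f_N(\zeta)=\frac{\sqrt\ell}\sigma\,[R(\ell D\zeta)-i],\qquad
g_N(\zeta)=\frac{\sqrt\ell}\sigma\,[R-m](\ell D\zeta).
$$

The secular equation becomes $f_N(\zeta)=is$, with $1/\kappa=1+\sigma s/\sqrt\ell$. Zero coupling corresponds to $s=+\infty$, and infinite coupling to $s=-\sqrt\ell/\sigma$. The bound on $m-i$ reads

$$
|f_N-g_N|\le(\ell/\ell_*)^{3/2}\,|\zeta|^2/y . \tag{7}
$$

For $\ell=\ell_*$ we have $f_N-g_N\to-\zeta$ locally uniformly.

We use the norm

$$
\|\phi\|=\sup_{\zeta\in\mathbb C_+}\frac{y\,|\phi(\zeta)|}{(1+|\zeta|)^{2/3}} .
$$

Let $M_N$ be the same supremum for $g_N$, restricted to $|\ell D\zeta|\le2a$. In model (R) we condition throughout on levels in $[-a,a]$ satisfying (2). The exceptional event contributes $o(1)$ to (5).

**Lemma 1.** *Almost surely $\|g\|<\infty$. In models (R) and (P), let $\ell\to\infty$ with $\ell\le\ell_*$, and in (R) assume $r_N=o(\sqrt\ell)$. Then $g_N\to g$ in law, locally uniformly, and $M_N$ is tight. If all moments of $w_n$ are finite, each moment of $M_N$ is bounded.*

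*Proof.* The function $g_N$ is given by (3) with $B$ replaced by

$$
B_N(t)=\frac1{\sigma\sqrt\ell}\Big[\sum_{0<E_n\le\ell Dt}w_n-N\int_0^{\ell Dt}\rho\Big],
$$

with the usual sign convention for $t<0$. The bracket is the sum of $\sum(w_n-1)$ and the fluctuation of the number of levels. Donsker's theorem applies to the first term, conditionally on the levels. In (R) the second term is $O(r_N)$. In (P) it is a local empirical process, which after division by $\sqrt\ell$ converges to an independent standard Brownian motion. In both cases $B_N\to B$ in law, locally uniformly.

Doob's inequality bounds the $L^k$ norm of $\sup_{|t|\le T}|B_N(t)|$ by $C_k\sqrt T$, for $T\ge1$, $k\ge2$ and $\mathbb Ew_n^k<\infty$. In (P) one uses the martingale $(U(u)-Nu)/(1-u)$, $u\le1/2$, where $U$ counts $N$ uniform points. Summing over dyadic $T$ bounds $\sup_t|B_N(t)|/(1+|t|)^{2/3}$ in $L^k$. The same holds for $B$. All the assertions now follow from (3) and

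$$
\int\frac{(1+|t|)^{2/3}}{|t-\zeta|^2}\,dt\le C\,\frac{(1+|\zeta|)^{2/3}}y .\qquad\blacksquare
$$

Section VII proves the convergence and tightness for model (W), with $\ell=\ell_*$.

Say that $f_N\to f$ *tamely* if the convergence is locally uniform and $y|f_N|$ is bounded on each bounded set, uniformly in large $N$. By passing to subsequences and using Skorokhod's representation, we may assume that almost surely $g_N\to g$ and $M_N$ is bounded. By (7), $f_N$ then converges tamely to $g-\zeta$ if $\ell=\ell_*$, and to $g$ if $\ell=o(\ell_*)$.

## IV. From nodal lines to their end points

A *nodal path* of a harmonic function is a path on which it vanishes. The next estimate prevents such a path from running along the real axis. It is in the spirit of MacLane's work on level sets of analytic functions [12].

**Lemma 2.** *Let $u$ be harmonic in $\mathbb C_+$, with $|u|\le M/y$ on $Q=[x_1,x_2]\times(0,1]$. Suppose that a nodal path in $Q$ joins its vertical sides and stays below a height $\delta\le1$. Then, for $\zeta\in Q$ with $y\ge\delta$,*

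$$
|u(\zeta)|\le M\Big(y+\frac y{|\zeta-x_1|^2}+\frac y{|\zeta-x_2|^2}\Big). \tag{8}
$$

*Proof.* Remove the path from $Q$ and take the component adjacent to the top. Its closure is compact in $\mathbb C_+$. The right side of (8) is positive and harmonic, and is at least $M/y$ on the top and sides of $Q$. Apply the maximum principle to $\pm u$. $\blacksquare$

Call a box $Q$ of unit width a *wall* if on $Q$

$$
u=u_0+u_1,\qquad 1\le|u_0|\le60,\qquad |u_1|\le10^{-4}/y .
$$

*No nodal path touches the top of a wall or crosses it from side to side.* Indeed, nodal points in $Q$ have $y\le10^{-4}$. At the midpoint at height $2\cdot10^{-4}$ we have $|u|\ge1/2$, whereas (8) would give $|u|\le61\cdot9\cdot2\cdot10^{-4}<1/2$.

Call an analytic function $f$ *regular* if it has the following three properties.

- (a) $f'\ne0$ wherever $\operatorname{Re}f=0$.
- (b) $|\operatorname{Re}f|/y$ is unbounded on $J\times(0,1]$ for every interval $J$.
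- (c) $f$ is unbounded along every bounded path on which $y\to0$.

Let $f_N\to f$ tamely, with $f$ regular. Lemma 2 has the following consequence.

**(∗)** *For each interval $J$ there is $\delta>0$ such that no nodal path of $\operatorname{Re}f$, or of $\operatorname{Re}f_N$ with $N$ large, crosses $J\times(0,\delta)$ from side to side.*

To see this, use (b) to choose a point above the middle third of $J$ at which $\operatorname{Re}f$ violates (8), with $M$ the common growth constant. Then $\operatorname{Re}f_N$ also violates (8) there for large $N$. Take $\delta$ to be the height of this point.

**Lemma 3.** *Let $f$ be regular. Continue a solution $\zeta(s)$ of $f(\zeta)=is$ from $s_0$ towards increasing $s$ as far as possible, and suppose that it stays bounded. Then it exists for all $s\ge s_0$ and has a real limit at $+\infty$.*

*Suppose also that $f_N\to f$ tamely. Let $\zeta_N(s)$, $s_N\le s<S_N$, be continuous solutions of $f_N(\zeta)=is$, with $\zeta_N(s_N)\to\zeta(s_0)$ and $S_N\to+\infty$. Then $\sup_s|\zeta_N(s)-\zeta(s)|\to0$. The same statements hold for decreasing $s$.*

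*Proof.* By (a), the maximal solution eventually leaves every compact subset of $\mathbb C_+$. Since it is bounded, $y\to0$. By (c), $s\to\infty$. By (∗), its real part cannot oscillate across an interval, so it has a limit $\xi$.

On compact intervals of $s$, the convergence $\zeta_N\to\zeta$ follows from (a) and Rouché's theorem. Fix $\epsilon>0$. Choose $\delta<\epsilon$ for which (∗) holds on $[\xi-2\epsilon,\xi-\epsilon]$ and on $[\xi+\epsilon,\xi+2\epsilon]$. Let $M$ bound $y|f_N|$ on the box $[\xi-2\epsilon,\xi+2\epsilon]\times(0,\delta]$. Choose $s_1>M/\delta$ such that $|\zeta(s)-\xi|<\delta$ for all $s\ge s_1$.

For large $N$ we have $|\zeta_N(s_1)-\xi|<\delta$. After $s_1$ the curve $\zeta_N$ cannot reach the top of the box, where $|f_N|\le M/\delta<s$. By (∗), it cannot reach the sides either. Since $\epsilon$ is arbitrary, the convergence is uniform. $\blacksquare$

**Lemma 4.** *The functions $g$ and $g-\zeta$ are almost surely regular.*

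*Proof.* The Gaussian vector $(\operatorname{Re}f,f')\in\mathbb R^3$ is nondegenerate and depends smoothly on two real parameters. By Bulinskaya's lemma [13] it almost surely never vanishes, which is (a). Property (b) holds because, at each rational $x$, the variance of $\operatorname{Re}f(x+iy)$ is $1/(2\pi y)$.

It suffices to prove (c) for $g$. Suppose that $|g|\le K$ on a path in $|x|\le K$ with $y\to0$. For every small $r$ there is then one of $O(1/r)$ points $x_j\in(r/4)\mathbb Z$ such that the function

$$
G(\zeta)=r^{1/2}g(x_j+r\zeta)
$$

has modulus at most $K\sqrt r$ on a path joining the circles $|\zeta-i|=1/8$ and $|\zeta-i|=1/2$.

By Beurling's projection theorem [14], this path has harmonic measure at least an absolute constant $\omega>0$ in the larger disc, seen from any point of the smaller one. Since $G$ has the law of $g$, we have $|G|\le r^{-\omega/4}$ on the larger disc outside an event of probability $O(r^2)$. The two-constants theorem then gives $|G|\le K^\omega r^{\omega/4}$ on the smaller disc.

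The values of $G$ at $k$ fixed distinct points have a bounded joint density. For $k\ge4/\omega$, the last bound therefore has probability $O(r^2)$. Sum over $j$, let $r\to0$, and take the union over integers $K$. $\blacksquare$

## V. Super-radiant state

We now prove Theorem 1. Put $f=g-\zeta$ and, for $L\ge1$,

$$
F(\zeta)=\frac{f(L\zeta)}L=-\zeta+\tilde g(\zeta),\qquad \tilde g(\zeta)=\frac{g(L\zeta)}L .
$$

Then $\|\tilde g\|\le L^{-4/3}\|g\|$, and $\tilde g$ has the law of $L^{-3/2}g$.

*The limiting curve.* Suppose that $\|\tilde g\|\le10^{-5}$, which almost surely holds for all large $L$. In the cone $V=\{y\ge1,\ |x|\le y\}$ we have $|\tilde g|<1/2$ and, by Cauchy's estimate, $|\tilde g'|<1/2$. Hence $\operatorname{Re}F$ does not vanish on the slanted sides of $V$, and has exactly one zero, which is simple, on each horizontal section. Since $\tilde g\to0$ at infinity in $V$, these zeros form the unique curve with the behaviour required at $s=-\infty$.

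As $s$ increases, this curve leaves $V$ through the base. It cannot return, because the base has only one zero. The boxes above $[1,2]$ and $[-2,-1]$ are walls, so the curve remains in $[-2,2]\times(0,1]$. Lemma 3 now gives $\zeta_*$ and its end point, with

$$
|X|\le2L. \tag{9}
$$

The reflection $f(\zeta)\mapsto-\overline{f(-\bar\zeta)}$ preserves the law of $f$ and the parameter $s$. Hence $X$ is symmetric.

*Convergence.* On the rays $\zeta=(\pm1+i)y$, with $y\ge1$ and $\ell_*Dy\le a$, we have $|g_N|\le CM_Ny^{-1/3}$. By (6), $\operatorname{Re}f_N$ does not vanish there for $y\ge L$, once $L$ is large. For $\ell_*Dy>a$ all terms of $\operatorname{Re}R$ have the same sign, so it does not vanish there either.

The real part of $\mathcal E_*$ lies in $[-a,a]$. For large $\kappa$ its rescaled trajectory is therefore inside the cone $LV$. Since the trajectory starts on the real axis, it passes through the base of that cone. For large $N$, $\operatorname{Re}f_N$ has a single zero on the base, and this zero converges to a point of $\zeta_*$. Choose $L$ so large that the parameter of this point is below $s_0$. Lemma 3 then proves part (ii).

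*Tails.* By (9) and Fernique's theorem [15],

$$
\mathbb P(|X|>2L)\le\mathbb P(\|g\|>10^{-5}L^{3/2})\le Ce^{-cL^3}.
$$

For the lower bound we force a nodal pattern by a deterministic shift, as in the barrier method of Nazarov and Sodin [16]. Take

$$
h(\zeta)=\frac{50\,i}{\zeta+i}.
$$

This function has the form (3) with $dB$ replaced by $\operatorname{Im}h(t)\,dt$, and $\operatorname{Im}h\in L^2(\mathbb R)$. It is therefore a Cameron–Martin shift. Its real part is positive everywhere and lies in $[5,50]$ on $[-3,3]\times(0,1]$.

If $\|\tilde g-h\|\le10^{-5}$, then $\operatorname{Re}F>0$ on the ray $(-1+i)y$, $y\ge1$, and on the segment $[-1,3]+i$. Moreover, the box above $[2,3]$ is a wall. The curve comes from infinity to the right of the ray, so it cannot end to the left of $2$. Thus $X\ge2L$. The Cameron–Martin inequality for symmetric sets [15] gives

$$
\mathbb P(X\ge2L)\ge e^{-CL^3}\,\mathbb P(\|g\|\le10^{-5}L^{3/2}).
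$$

This proves (4).

*Shielding.* For a sufficiently large constant $K$, the event $\|g/K-h\|\le10^{-5}$ has positive probability, again by the Cameron–Martin theorem. Brownian scaling is ergodic. Hence, for each fixed real $x_0$, almost surely

$$
\big\|K^{-1}r^{1/2}g(x_0+r\,\cdot\,)-h\big\|\le10^{-5} \tag{10}
$$

for arbitrarily small and for arbitrarily large $r$.

At such a scale, in the rescaled variable, $\operatorname{Re}g>0$ on $[-2,2]+i$, and the boxes above $[1,2]$ and $[-2,-1]$ are walls. A nodal path that meets $(-1,1)\times(0,1)$ therefore stays in $[-2,2]\times(0,1)$. For small $r$ the same holds for $g-\zeta+t$, with any real $t$, since the added term is $O(r^{1/2})$ after rescaling.

*Density.* We use a translation argument modelled on Groeneboom's treatment of Brownian motion with parabolic drift [17]. Let $X_t$ be the end point of the curve associated with $g-\zeta+t$. Translation invariance of $g$ shows that $X_t-t$ has the law of $X$. Almost surely $X_t$ is defined for almost every $t$. It is non-decreasing, because the curves are disjoint and are ordered at infinity.

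No such curve can end at a point $x_0$ where (10) holds for arbitrarily small $r$. By Fubini's theorem, the set of values of $X_t$ is almost surely Lebesgue null.

We use the following fact [18]: a function that is differentiable on a set, and maps it to a null set, has zero derivative almost everywhere on that set. It shows that $dX_t/dt=0$ almost everywhere. Hence $X_t-t$ has derivative $-1$ almost everywhere. By the same fact, the preimage of any null set $Z$ under $t\mapsto X_t-t$ is null. Therefore

$$
\mathbb P(X\in Z)=\mathbb E\,\big|\{t\in[0,1]:X_t-t\in Z\}\big|=0 .\qquad\blacksquare
$$

## VI. Trapped states

We now prove Theorem 2, in which $f_N\to g$ tamely.

*The limiting lines.* By (10) at large scales, every nodal line of $\operatorname{Re}g$ is bounded. By Lemma 3 it has real end points $p=\zeta(+\infty)$ and $q=\zeta(-\infty)$.

These points are distinct. Otherwise the line encloses a domain $\Omega$ whose closure meets the real axis only at $p$. The function $\psi=|\operatorname{Re}g|\mathbf 1_\Omega$ is then subharmonic in $\mathbb C\setminus\{p\}$. In (3) we may replace $B(t)$ by $B(t)-B(x)$, so Hölder continuity of $B$ gives $|g|\le Cy^{-3/4}$ on bounded sets. Averaging $\psi$ over the disc of radius $|\zeta-p|/2$ about $\zeta$ gives $\psi(\zeta)\le C|\zeta-p|^{-3/4}$. By the maximum principle in $\Omega$, for every $\epsilon>0$,

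$$
\psi(\zeta)\le\epsilon\operatorname{Re}\big[-i(\zeta-p)\big]^{-4/5}.
$$

Thus $\operatorname{Re}g$ vanishes on $\Omega$, which is impossible.

*Convergence of end points.* Fix a bounded interval $I$ and $\tau>0$. Cover the $\tau$-neighbourhood of $I$ by finitely many consecutive intervals of length $\tau/3$, with union $I'$. Choose a rational $\delta$ for which (∗) holds on each of them. Every trajectory that starts in $I$ and is displaced by at least $\tau$ must meet the segment $I'+i\delta$. This applies both to the limit and to large $N$.

By Bulinskaya's lemma, the zeros of $\operatorname{Re}g$ on this segment are almost surely simple and interior. For large $N$ they correspond bijectively to the zeros of $\operatorname{Re}f_N$. Exactly one resonance trajectory passes through each of the latter. By Lemma 3, applied in both directions, it converges uniformly to the corresponding nodal line, end points included.

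By uniform convergence and local uniqueness, two zeros eventually lie on the same trajectory exactly when their limits lie on the same line. This proves convergence of the point processes. It also shows that no displacement of a level in $I$ escapes to infinity.

*Convergence of means.* Let $K_N$ count the trapped trajectories that start in $I$ and are displaced by at least $\tau$. We show that $K_N$ is uniformly integrable.

Put $t_n=E_n/(\ell D)$. Call the levels *good* if every interval of length $\delta\ge\ell^{-3/4}$ in the unit neighbourhood of $I'$ contains between $\ell\delta/2$ and $2\ell\delta$ of the points $t_n$. In (R) this holds for large $N$, because $r_N=o(\ell^{1/4})$. In (P) it fails with probability $O(e^{-\ell^{1/5}})$, by binomial tail bounds. That event contributes $o(1)$ to $\mathbb EK_N$, by the Cauchy–Schwarz inequality. We therefore restrict to good levels, for which $K_N\le C\ell$.

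Let $\ell^{-3/4}\le\delta\le1/2$ and $x\in I'$. The variable $\operatorname{Re}f_N(x+i\delta)$ is a linear combination of the $w_n$. At least $\ell\delta/2$ of its coefficients, those with $t_n\in[x+\delta,x+2\delta]$, exceed $c/(\sqrt\ell\,\delta)$. Given the levels, its characteristic function at $k$ has modulus at most

$$
\Big(1+\frac{ck^2}{\ell\delta^2}\Big)^{-\nu\ell\delta/8}.
$$

Its density is therefore at most $C\sqrt\delta$.

Choose a grid of points $x_j\in I'$ with spacing $\delta/4$. By the density bound and Lemma 1, the following three statements hold outside an event of probability $C\delta^{7/5}$.

1. $M_N\le\delta^{-1/10}$.
2. $|\operatorname{Re}f_N(x_j+i\delta)|\ge\delta^2$ for all $j$.
3. No nodal path crosses one of the covering intervals below the height $\delta$.

For the third statement, note that a crossing would give $|\operatorname{Re}f_N|\le C\delta^{9/10}$ at height $\delta$ above the midpoint, by (8) and the first statement.

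When these statements hold, $K_N$ is at most the number of zeros in $I'$, counted with multiplicity, of

$$
U(t)=\tfrac12\Big[f_N(t+i\delta)+\overline{f_N(\bar t+i\delta)}\Big].
$$

This function is analytic and bounded by $C\delta^{-11/10}$ in each disc $|t-x_j|\le\delta/2$. Jensen's formula allows at most $C\ln(1/\delta)$ zeros in the disc of half that radius. Hence $K_N\le C\delta^{-1}\ln(1/\delta)$.

Taking $\delta=k^{-3/4}$ gives

$$
\mathbb P(K_N>k,\ \text{good levels})\le Ck^{-21/20}
$$

for $k\le\ell$. Since $K_N\le C\ell$, the bound extends to all $k$. This proves uniform integrability.

*The intensity.* By Fatou's lemma, the limit has locally finite intensity on $\{p\ne q\}$. This intensity is invariant under translations, dilations and reflection, so it equals $\alpha\,dp\,dq/(p-q)^2$. It does not charge the boundary of the set counted in (5). Uniform integrability now gives (5).

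After normalization, $\operatorname{Re}g(ie^t)$ is a stationary Gaussian process with correlation $1/\cosh(t/2)$. By Rice's formula [13], its zeros have intensity $1/(2\pi)$. In particular nodal lines exist, so $\alpha>0$.

For the lines with $pq<0$, the points $\ln|p-q|$ have intensity $2\alpha$. Assign to each such line the logarithm of its greatest height on the imaginary axis. Dilations shift both quantities by the same amount, so the two point processes have equal intensity. The second is contained in the zero set just considered. Hence $2\alpha\le1/(2\pi)$. $\blacksquare$

## VII. Adding a fixed doorway

It remains to prove that $g_N\to g$ and that $M_N$ is tight in model (W). The spectrum lies in $[-3,3]$ with probability tending to one, so Section V then applies unchanged.

Here $R=\langle v,Gv\rangle$ with $G=(H-z)^{-1}$. We use the isotropic local law [19]. For every $\epsilon'>0$ and deterministic unit vectors $e,e'$, outside an event of superpolynomially small probability,

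$$
|\langle e,(G(z)-m(z))e'\rangle|\le\frac{N^{\epsilon'}}{\sqrt{N\operatorname{Im}z}}
\qquad\text{for }|z|\le10,\ \operatorname{Im}z\ge N^{-1+\epsilon'}. \tag{11}
$$

Fix a small $\epsilon>0$ and let $\mathcal W_\epsilon=\{|\zeta|\le N^\epsilon,\ y\ge N^{-\epsilon}\}$. Let $\Phi$ be a product of $k$ factors $Y$, each a value of $g_N$ or $\bar g_N$ in $\mathcal W_\epsilon$. We claim that

$$
|\mathbb E\Phi-\mathbb E_{\rm GOE}\Phi|\le N^{-1/6+C_k\epsilon}. \tag{12}
$$

*Proof of (12).* We write $\lesssim$ for bounds that hold up to a factor $N^{C_k\epsilon}$, outside an event of superpolynomially small probability. Such events are negligible, because the operator norm of $G$ is at most $N$ on $\mathcal W_\epsilon$.

Interpolate by $\sqrt\theta\,H+\sqrt{1-\theta}\,H_{\rm GOE}$, and apply the cumulant expansion [20] to $d\mathbb E\Phi/d\theta$. This gives a sum over $i\le j$ of terms $N^{-r/2}\mathbb E\,\partial_{ij}^r\Phi$, where $\partial_{ij}=\partial/\partial H_{ij}$. The coefficients are bounded and are the same for all $i<j$. Only $r\ge3$ occurs off the diagonal, and $r\ge2$ on it.

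Put $a_i=|v_i|+N^{-1/3}$ and $S_n=\sum_ia_i^n$, so that $S_n\le C_nN^{\max(0,\,1-n/3)}$. By (11), $|Y|\lesssim1$ and $|(Gv)_i|\lesssim a_i$. Consequently

$$
|\partial_{ij}Y|\lesssim N^{1/3}a_ia_j,\qquad |\partial^r_{ij}Y|\lesssim N^{1/3}(a_i^2+a_j^2).
$$

By the resolvent identity, these bounds survive a change of one entry by $O(N^{-1/2+\epsilon})$. Stopping at order $15$ therefore leaves a remainder $\lesssim N^{2-15/6}$. The diagonal terms are $\lesssim N^{-r/2+n/3}S_{2n}\lesssim N^{-1/3}$, where $1\le n\le r$ is the number of differentiated factors.

Consider an off-diagonal term with $n_1$ factors differentiated once and $n_2$ factors differentiated more often, so that $n_1+2n_2\le r$. Its sum over $i<j$ is

$$
\lesssim N^{-r/2+(n_1+n_2)/3}\,S_{n_1}S_{n_1+2n_2}.
$$

There are three cases.

- If $n_1\ge3$, the exponent is at most $-r/6$.
- If $n_1<3\le n_1+2n_2$, it is $1+n_2/3-r/2\le-1/6$.
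- If $n_1=0$ and $n_2=1$, it is $5/3-r/2$, which suffices for $r\ge4$.

Only the third derivative of a single factor remains. By (11),

$$
\partial_{ij}^3R=-12m^2(Gv)_i(Gv)_j+\Delta_{ij},\qquad|\Delta_{ij}|\lesssim N^{-1/3}(a_i^2+a_j^2).
$$

The errors sum to $\lesssim N$. So does the main term, because (11) with the constant unit vector gives $|\sum_i(Gv)_i|\lesssim N^{1/2}$. The contribution is $\lesssim N^{-3/2+1/3+1}=N^{-1/6}$. This proves (12).

*Convergence and tightness.* For the GOE, rotation invariance identifies $R$ with the function of model (R), with $w_n\sim\chi_1^2$, divided by $N^{-1}\sum w_n$. This normalization changes $g_N$ by $\lesssim N^{-1/6}$ on $\mathcal W_\epsilon$. The Marcinkiewicz–Zygmund inequality and (2) give $\mathbb E_{\rm GOE}|g_N|^k\le C_ky^{-k/2}$ there. By Lemma 1 and (12), all joint moments of $g_N$ at fixed points converge in model (W) to those of the Gaussian function $g$.

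For small $\epsilon$, (12) also gives $\mathbb E|g_N|^4\le Cy^{-2}$ on $\mathcal W_\epsilon$. Since $|g_N|^4$ is subharmonic,

$$
\mathbb E\sup_{\mathcal W_{\epsilon/2}}\frac{y^4|g_N|^4}{(1+|\zeta|)^{8/3}}
\le C\int_{\mathcal W_\epsilon}\frac{y^2\,\mathbb E|g_N|^4}{(1+|\zeta|)^{8/3}}\,d^2\zeta\le C .
$$

Outside $\mathcal W_{\epsilon/2}$, use (11) with $\epsilon'=\epsilon/20$. In its range of validity it bounds $y|g_N|/(1+|\zeta|)^{2/3}$ by $CN^{\epsilon/20-\epsilon/12}$.

For smaller heights, note that $\eta|R(E+i\eta)|$ is non-decreasing in $\eta$, because $|R'|\le\operatorname{Im}R/\eta$. This gives $y|g_N|\le CN^{2\epsilon'-1/3}$ there.

Thus $M_N$ is tight. By Montel's theorem, the finite-dimensional convergence of $g_N$ implies locally uniform convergence in law. This completes the proof of Theorem 1. $\blacksquare$

## VIII. Conclusion

In the one-channel models considered here, the super-radiant level is selected by the fluctuations of the summed widths of about $N^{2/3}$ central levels. Chaotic, equidistant and Poisson spectra lead to the same law for its position. They differ only in the scale $\ell_*$.

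The symmetry $\kappa\to1/\kappa$ concerns the statistics of the unlabelled resonances. Theorem 2 shows that the individual states are rearranged over long distances. Their displacements follow a $1/\ell$ law, with a coefficient that depends neither on the level statistics nor on the number of degrees of freedom $\nu$.

We have not obtained the density of $X$ or the constant $\alpha$ in closed form. Several strongly coupled channels, and radiation widths that fluctuate from level to level, are not covered by these theorems.

## References

[1] V. V. Sokolov and V. G. Zelevinsky, Nucl. Phys. A **504**, 562 (1989).

[2] N. Auerbach and V. Zelevinsky, Rep. Prog. Phys. **74**, 106301 (2011).

[3] G. Shchedrin and V. Zelevinsky, *Resonance width distribution for open quantum systems*, arXiv:1112.4919.

[4] R. Kozhan, *Rank one non-Hermitian perturbations of Hermitian β-ensembles*, arXiv:1510.04456.

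[5] H.-J. Sommers, Y. V. Fyodorov and M. Titov, J. Phys. A **32**, L77 (1999).

[6] Y. V. Fyodorov and D. V. Savin, EPL **110**, 40006 (2015); see also their review, arXiv:2606.10957.

[7] T. Gorin, F.-M. Dittes, M. Müller, I. Rotter and T. H. Seligman, *Correlations between resonances in a statistical scattering model*, arXiv:chao-dyn/9703002.

[8] G. Dubach and L. Erdős, *Dynamics of a rank-one perturbation of a Hermitian matrix*, Electron. Commun. Probab. **28** (2023).

[9] Y. V. Fyodorov, B. A. Khoruzhenko and M. Poplavskyi, Entropy **25**, 74 (2023).

[10] P. J. Forrester and J. R. Ipsen, Probab. Theory Relat. Fields **175**, 833 (2019); Y. Li, M. Liu and J. Najnudel, arXiv:2610.27753.

[11] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).

[12] G. R. MacLane, *Asymptotic values of holomorphic functions*, Rice Univ. Studies **49** (1963).

[13] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

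[14] J. B. Garnett and D. E. Marshall, *Harmonic Measure* (Cambridge University Press, 2005).

[15] V. I. Bogachev, *Gaussian Measures* (American Mathematical Society, 1998).

[16] F. Nazarov and M. Sodin, Amer. J. Math. **131**, 1337 (2009).

[17] P. Groeneboom, Probab. Theory Relat. Fields **81**, 79 (1989).

[18] J. Serrin and D. E. Varberg, Amer. Math. Monthly **76**, 514 (1969).

[19] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Electron. J. Probab. **19**, no. 33 (2014).

[20] A. M. Khorunzhy, B. A. Khoruzhenko and L. A. Pastur, J. Math. Phys. **37**, 5033 (1996); A. Lytova and L. Pastur, Ann. Probab. **37**, 1778 (2009).
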